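# The cost of representing Lorenz curves in Wasserstein spaces: a sharp $2^{\log^* n}$ law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Melot [Mel24] proved that a distribution of wealth, under the Wasserstein metric $\mathrm W_1$, corresponds homeomorphically to its Lorenz curve, under the uniform norm, together with its mean. We ask how uniform this correspondence can be made if the Lorenz map may be replaced by any other map. The full spaces are not uniformly homeomorphic (application 6.1). For populations of $n$ individuals the loss is finite, and we find its order.

The first part (sections 1–3) proves a lower bound. Consider the maps from Lorenz curves of $n$ individuals to distributions that send curves at distance at least $\varepsilon$ to distributions at $\mathrm W_p$ distance at least $\varepsilon$. For $1\le p<\infty$, $0<\varepsilon\le\frac12$ and $n\ge2^{1/\varepsilon^2}$, their Lipschitz constants are at least
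$$\varepsilon^{-1/\max(2,p)}\;2^{\log^*n},$$
up to a factor depending only on $p$. Here $\log^*$ is the iterated logarithm. The factor $2^{\log^*n}$ is unavoidable in every uniformly convex Banach space (theorem 1.4).

The second part (sections 4–6) constructs maps reaching this order, which completes theorem 1.2. In the opposite direction, the best continuous map sends mean-one populations at $\mathrm W_1$ distance at least $1$ to curves separated by order $1/\log n$, and the Lorenz map attains this order (proposition 5.1). We also determine, up to an additive constant, the height of the tower of exponentials at which Kalton's obstruction to embeddings into Hilbert space first appears (application 6.3).

**Introduction.** The notation follows [Mel24]. The set $\mathbf M$ consists of the probability measures on $\mathbf R_+$ with finite nonzero mean. Its subsets $\mathbf M_1$ and $\mathbf M^p$ consist of those with mean $1$ and those with finite $p$-th moment. A measure $\mu$ has mean $m_\mu$, distribution function $F_\mu$, quantile function $Q_\mu$ and Lorenz function $L_\mu(u)=m_\mu^{-1}\int_0^uQ_\mu$. We put $\mathrm W_p(\mu,\nu)=\|Q_\mu-Q_\nu\|_{\mathrm L^p(0,1)}$. The space $\mathfrak L$ of continuous convex functions $\ell:[0,1]\to[0,1]$ with $\ell(0)=0$ and $\ell(1)=1$ carries the uniform norm.

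By [Mel24, section 5], the map $\mu\mapsto(L_\mu,m_\mu)$ is a homeomorphism from $(\mathbf M,\mathrm W_1)$ onto $\mathfrak L\times\mathbf R_+^*$. So the two metrics agree on which sequences converge. One would also like them to agree on which pairs are close, with tolerances that do not depend on the pair. A bad example for the Lorenz map does not settle this, because another map might do better. For instance, one could describe a curve by infinitely many inequality indices and compare the descriptions in a Hilbert norm. We therefore allow all maps.

Let $t_0=1$ and $t_{j+1}=2^{t_j}$, and define $\log^*n=\min\{j:t_j\ge n\}$. Since $\log^*n\le5$ for $n\le2^{65536}$, the results describe the geometry of these spaces and are not numerical estimates for actual populations.

Two earlier works are especially close. Kalton [Kal07] found a qualitative obstruction to uniform embeddings into reflexive spaces. Cohen, Lyu, Nelson, Sarlós and Stemmer [CLNSS23], building on [BNSV15], found the order $2^{\log^*}$, up to lower-order factors, in a problem of differential privacy. Our lower bound uses their kind of recursion, with a new invariant that makes it apply to arbitrary maps. Appendix A gives a detailed comparison.

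# Part I. A lower bound for all representations

## 1. Finite populations and the main statements

### 1.1 The cost of a representation

A population of $n$ individuals is described by its shares $x_1\ge\dots\ge x_n\ge0$, whose sum is $1$. Its distribution is $\mu_x=\frac1n\sum_i\delta_{nx_i}$. Let $\mathbf M_{1,n}$ be the set of these distributions and $\mathfrak L_n$ the set of their Lorenz functions.

**Definition 1.1.** The *cost* $D_p(n,\varepsilon)$ is the infimum of the Lipschitz constants of the maps $T:\mathfrak L_n\to(\mathbf M^p,\mathrm W_p)$ such that
$$\|\ell-\ell'\|_\infty\ge\varepsilon\quad\Longrightarrow\quad\mathrm W_p(T\ell,T\ell')\ge\varepsilon .$$

The distribution $T\ell$ may have any mean and need not have $\ell$ as its Lorenz function. The inverse of the Lorenz map is admissible, but its Lipschitz constant is at least $n-1$. To see this, take distinct positive shares and make equal small transfers within $\lfloor n/2\rfloor$ disjoint pairs of neighbours.

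**Theorem 1.2.** *Let $1\le p<\infty$ and $q=\max(2,p)$. There are constants $c_p,c_p'>0$ such that, for $0<\varepsilon\le\frac12$ and $n\ge2^{1/\varepsilon^2}$,*
$$c_p\,\varepsilon^{-1/q}\,2^{\log^*n}\le D_p(n,\varepsilon)\le c'_p\,\varepsilon^{-1/q}\,2^{\log^*n}.$$
*The upper bound holds for every $n$.*

The lower bound is proved in section 3 and the upper bound in section 4.

### 1.2 Uniformly convex targets

**Definition 1.3.** Let $q\ge2$ and $C\ge1$. A Banach space $X$ is *$(q,C)$-convex* if, for all $x,y\in X$,
$$\|x\|^q+C^{-q}\|y\|^q\le\tfrac12\left(\|x+y\|^q+\|x-y\|^q\right).$$

We use the following facts.

- Hilbert spaces are $(2,1)$-convex.
- $\mathrm L^p$ is $(p,1)$-convex for $2\le p<\infty$ [Cla36], and $(2,(p-1)^{-1/2})$-convex for $1<p\le2$ [BCL94].
- Every uniformly convex space has an equivalent norm that is $(q,C)$-convex for some $q$ and $C$ [Pis75].
- The property passes to $\ell_q$-sums and to $\mathrm L^q(\Omega;X)$ with the same constants, by summing or integrating the inequality.

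**Theorem 1.4.** *Let $X$ be $(q,C)$-convex, $0<\varepsilon\le\frac12$, $n\ge2^{1/\varepsilon^2}$ and $\rho>0$. Let $T:\mathfrak L_n\to X$ be any map such that $\|T\ell-T\ell'\|\ge\rho$ whenever $\|\ell-\ell'\|_\infty\ge\varepsilon$. Then there are $\ell,\ell'\in\mathfrak L_n$ with*
$$\|\ell-\ell'\|_\infty\le A\,\varepsilon^{1+1/q}\,2^{-\log^*n}\qquad\text{and}\qquad\|T\ell-T\ell'\|\ge\frac{\rho}{60C},$$
*where $A$ depends only on $q$ and $C$.*

### 1.3 Lorenz curves and the Kolmogorov metric

Let $\Delta_N$ be the set of probability measures on $[N]=\{1,\dots,N\}$, with the Kolmogorov metric $K(\sigma,\tau)=\max_j|F_\sigma(j)-F_\tau(j)|$. The *hull* of $\sigma$ is the smallest integer interval containing its support. We write $\sigma\prec\tau$ if every point of the hull of $\sigma$ is smaller than every point of the hull of $\tau$. In that case $K(\sigma,\tau)=1$.

A vector of shares is a nonincreasing element of $\Delta_n$. We have $1-L_{\mu_x}(1-i/n)=x_1+\dots+x_i$, and $L_{\mu_x}$ is affine between consecutive multiples of $1/n$. Hence
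$$\|L_{\mu_x}-L_{\mu_y}\|_\infty=K(x,y),\qquad\mathrm W_1(\mu_x,\mu_y)=\|x-y\|_1.\tag{1.5}$$
In particular, $\mathfrak L_n$ is isometric to a subset of $\Delta_n$. The next lemma gives a converse at the price of one exponential.

Let $u_i$ be the uniform measure on $[i]$. It describes a population whose $i$ richest members share everything equally.

**Lemma 1.6.** *Assume $4^{N-1}\le n$. For $\sigma\in\Delta_N$, define the vector of shares $R\sigma=\sum_{j=1}^N\sigma_j\,u_{4^{j-1}}$. Then*
$$\tfrac12K(\sigma,\tau)\le K(R\sigma,R\tau)\le K(\sigma,\tau),\qquad\|R\sigma-R\tau\|_1\ge\tfrac12\|\sigma-\tau\|_1.$$

*Proof.* Fix $i\in[n]$ and put $a_j=\min(1,4^{1-j}i)$. Summation by parts gives
$$F_{R\sigma}(i)-F_{R\tau}(i)=\sum_{j<N}(a_j-a_{j+1})\bigl(F_\sigma(j)-F_\tau(j)\bigr).$$
The weights $a_j-a_{j+1}$ are nonnegative with sum at most $1$, which proves the upper bound. If $\sigma\ne\tau$, choose $j<N$ at which $K(\sigma,\tau)$ is attained, and take $i=4^{j-1}$. The $j$-th weight is $\frac34$ and the others total at most $\frac14$. This proves the first lower bound.

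The integer intervals $(4^{j-2},4^{j-1}]$ are disjoint, and the $j$-th one has $u_{4^{j-1}}$-mass at least $\frac34$. Integrate against $R\sigma-R\tau$ the function equal to $\operatorname{sign}(\sigma_j-\tau_j)$ on the $j$-th interval. The result is at least $(\frac34-\frac14)\|\sigma-\tau\|_1$. ∎

## 2. Each exponential costs a factor two

In sections 2 and 3, $q$ and $C$ are fixed and all Banach spaces are $(q,C)$-convex.

Let $\Gamma_k(N)$ be the finite set of measures in $\Delta_N$ whose masses are multiples of $1/k$. A pair $(\sigma,\tau)$ of such measures is an *edge* if $K(\sigma,\tau)\le1/k$. For $f:\Gamma_k(N)\to X$, let $e(f)$ be the maximum of $\|f\sigma-f\tau\|$ over the edges. Moving a mass $1/k$ at a time shows that the image of $f$ has diameter at most $k\,e(f)$.

We call $f$ *separating* if $\|f\sigma-f\tau\|\ge1$ whenever $\sigma\prec\tau$. This section proves the following statement.

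**Proposition 2.1.** *There is an integer $\kappa=\kappa(q,C)$ with the following property. If $N\ge2$ and $r$ is an integer with $0\le r\le\max(0,\log^*N-\kappa)$, then every separating map $f:\Gamma_{2^r}(N)\to X$ satisfies $e(f)\ge\frac14$.*

### 2.1 Chains of projections

A *chain* on $X$ is a sequence $P_0,\dots,P_m$ of linear operators of norm at most $1$ such that $P_iP_j=P_{\min(i,j)}$. The following lemma is the classical argument behind the martingale inequality of [Pis75].

**Lemma 2.2.** *For every chain and every $x\in X$,*
$$\sum_{j=1}^m\|P_jx-P_{j-1}x\|^q\le(2C)^q\|x\|^q.$$

*Proof.* Let $y=P_{j-1}x$ and $y'=P_jx$. Since $P_{j-1}\frac{y+y'}2=y$, we have $\|\frac{y+y'}2\|\ge\|y\|$. Definition 1.3, applied to $\frac{y'+y}2$ and $\frac{y'-y}2$, gives
$$(2C)^{-q}\|y'-y\|^q\le\tfrac12\left(\|y'\|^q-\|y\|^q\right).$$
Summing over $j$ concludes. ∎

### 2.2 Adapted maps and spread maps

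The induction alternates between two properties.

**Definition 2.3.** Let $f:\Gamma_k(N)\to X$, $\gamma>0$ and $b\ge2$.

1. The map $f$ is *$(\gamma,b)$-spread* if, for all $\sigma^1\prec\dots\prec\sigma^b$ and all $x\in X$,
$$\frac1b\sum_{i=1}^b\|f\sigma^i-x\|^q\ge\gamma^q.$$
2. The map $f$ is *$\gamma$-adapted* if there is a chain $P_0,\dots,P_N$ on $X$ such that, for every $\sigma$ with hull $[a,a']$,
$$P_{a'}f\sigma=f\sigma\qquad\text{and}\qquad\|f\sigma-P_{a-1}x\|\ge\gamma\quad\text{for all }x\in X.$$

A separating map is $(\frac12,b)$-spread for every $b\ge2$. Indeed, for $i\ne j$, the triangle inequality and convexity give $\frac12(\|f\sigma^i-x\|^q+\|f\sigma^j-x\|^q)\ge2^{-q}$, and one averages over the pairs.

**Lemma 2.4 (adapted maps are spread).** *Let $f$ be $\gamma$-adapted, with image of diameter at most $D$, where $D\ge\gamma$. If $\gamma'=\gamma-5CDb^{-1/q}$ is positive, then $f$ is $(\gamma',b)$-spread.*

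*Proof.* Fix $\sigma^1\prec\dots\prec\sigma^b$ and $x\in X$. If $\|x-f\sigma^1\|>2D$, then every $\|f\sigma^i-x\|$ exceeds $D\ge\gamma$, and we are done. So assume $\|x-f\sigma^1\|\le2D$.

Let $a_i$ be the right end of the hull of $\sigma^i$. Put $\eta_1=D$, and $\eta_i=\|P_{a_i}x-P_{a_{i-1}}x\|$ for $i\ge2$. For $i\ge2$, the hull of $\sigma^i$ starts after $a_{i-1}$, so adaptedness gives
$$\gamma\le\|f\sigma^i-P_{a_{i-1}}x\|\le\|P_{a_i}(f\sigma^i-x)\|+\eta_i\le\|f\sigma^i-x\|+\eta_i.$$
The inequality between the two extreme terms also holds for $i=1$.

All the $P_{a_i}$ fix $f\sigma^1$. Hence $\eta_2,\dots,\eta_b$ are unchanged when $x$ is replaced by $x-f\sigma^1$. By lemma 2.2, $\sum_{i\ge2}\eta_i^q\le(4CD)^q$, so $(\sum_i\eta_i^q)^{1/q}\le5CD$. Minkowski's inequality now yields
$$\gamma\le\Bigl(\frac1b\sum_i\|f\sigma^i-x\|^q\Bigr)^{1/q}+5CDb^{-1/q}.\qquad∎$$

### 2.3 Folding

The next construction is a two-sided form of the recursion of [BNSV15]. The idea of doubling the sample at each step is that of [CLNSS23].

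For $0\le j\le m$, cut $[b^m]$ into $b^j$ consecutive blocks of equal length, called blocks of depth $j$. Let $I_j(c)$ be the block of depth $j$ containing $c$. It is determined by the $j$ leading digits of $c-1$, written with $m$ digits in base $b$. For $\sigma\in\Delta_m$, set
$$\Theta_c\sigma=\frac12\sum_{j=1}^m\sigma_j\left(\delta_{\min I_j(c)}+\delta_{\max I_j(c)}\right).$$
Then $\Theta_c$ maps $\Gamma_k(m)$ into $\Gamma_{2k}(b^m)$. The *folding* of $f:\Gamma_{2k}(b^m)\to X$ is the map
$$f':\Gamma_k(m)\to\mathrm L^q([b^m];X),\qquad(f'\sigma)(c)=f(\Theta_c\sigma),$$
where $[b^m]$ carries the uniform probability.

**Lemma 2.5 (spread maps fold into adapted maps).** *We have $e(f')\le e(f)$. If $f$ is $(\gamma,b)$-spread, then $f'$ is $\gamma$-adapted.*

*Proof.* **Edges go to edges.** The blocks $I_j(c)$ shrink as $j$ increases, and
$$F_{\Theta_c\sigma}(y)=\begin{cases}\frac12\,\sigma\{j:\min I_j(c)\le y\}&\text{if }y<c,\\[2pt]1-\frac12\,\sigma\{j:\max I_j(c)>y\}&\text{if }y\ge c.\end{cases}$$
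Both sets of indices are initial segments of $[m]$. Thus $K(\Theta_c\sigma,\Theta_c\tau)\le\frac12K(\sigma,\tau)$, and so $e(f')\le e(f)$.

**Adaptedness.** Let $P_j$ average over the blocks of depth $j$. These operators form a chain on $\mathrm L^q([b^m];X)$. Let $\sigma$ have hull $[a,a']$. The measure $\Theta_c\sigma$ depends on $c$ only through $I_{a'}(c)$, so $P_{a'}f'\sigma=f'\sigma$.

Now let $\xi$ be in the range of $P_{a-1}$. Partition $[b^m]$ into classes of $b$ points whose digits agree except at position $a$. On each class, $\xi$ is constant. Moreover, the $b$ measures $\Theta_c\sigma$ of a class have disjoint hulls, namely the blocks $I_a(c)$. Since $f$ is spread, the average of $\|f(\Theta_c\sigma)-\xi(c)\|^q$ over each class is at least $\gamma^q$. Hence $\|f'\sigma-\xi\|\ge\gamma$. ∎

### 2.4 Iteration

*Proof of proposition 2.1.* If $r=0$, then $(\delta_1,\delta_2)$ is an edge and $e(f)\ge1$. Assume $r\ge1$.

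**Choice of the sizes.** Put
$$N_{-1}=N_0=\lceil(100C)^q\rceil,\qquad N_{i+1}=N_i^{N_i}\quad(i\ge0),\qquad\kappa=1+\log^*(N_0^2).$$
Since $N_{i+1}^2\le2^{N_i^2}$, induction gives $N_i^2\le t_{i+\kappa-1}$. The assumption $\log^*N\ge r+\kappa$ then implies $N>t_{r+\kappa-1}\ge N_r$.

Suppose that $e(f)<\frac14$, and let $f_r$ be the restriction of $f$ to $\Gamma_{2^r}(N_r)$. For $i=r,\dots,1$, let $f_{i-1}$ be the folding of $f_i$ with $b=m=N_{i-1}$. Each $f_i$ maps $\Gamma_{2^i}(N_i)$ into a $(q,C)$-convex space and satisfies $e(f_i)<\frac14$. In particular, its image has diameter at most $2^i$.

**The losses are summable.** Define
$$\gamma_{r-1}=\tfrac12,\qquad\gamma_{i-1}=\gamma_i-5C\,2^iN_{i-1}^{-1/q}\quad(i=r-1,\dots,0).$$
We have $N_{i-1}\ge N_0^i$ for $i\ge1$. The total amount subtracted is therefore at most
$$\frac5{100}+5\sum_{i\ge1}50^{-i}<\frac14,$$
and all the $\gamma_i$ lie in $(\frac14,\frac12]$.

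The map $f_r$ is $(\frac12,N_{r-1})$-spread. Apply lemmas 2.5 and 2.4 alternately. For $i=r-1,\dots,0$, they show that $f_i$ is $\gamma_i$-adapted and then that it is $(\gamma_{i-1},N_{i-1})$-spread.

**Conclusion.** The map $f_0$ is $(\gamma_{-1},N_0)$-spread. Take $\sigma^i=\delta_i$ and $x=f_0\delta_1$ in definition 2.3. All pairs in $\Gamma_1(N_0)$ are edges, so $e(f_0)\ge\gamma_{-1}>\frac14$. This is a contradiction. ∎

## 3. The dependence on $\varepsilon$

Fix $N\ge2$ and let $r=\max(0,\log^*N-\kappa)$.

### 3.1 One random edge for all maps

We first make the edge independent of the map, by a standard duality argument (compare [LLR95]).

**Lemma 3.1.** *There is a random edge $(\sigma,\tau)$ of $\Gamma_{2^r}(N)$ such that $\mathbf E\|f\sigma-f\tau\|^q\ge4^{-q}$ for every separating map $f$ into a $(q,C)$-convex space.*

*Proof.* Let $\mathcal E$ be the finite set of edges. Let $\mathcal V\subseteq\mathbf R^{\mathcal E}$ be the set of vectors $(\|f\sigma-f\tau\|^q)_{(\sigma,\tau)\in\mathcal E}$ arising from such maps. It is nonempty, as one sees by sending the measures to distinct basis vectors of $\ell_q$. It is convex, because separating maps $f,g$ give the separating map $(\lambda^{1/q}f,(1-\lambda)^{1/q}g)$ into the $\ell_q$-sum of their targets.

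By proposition 2.1, $\mathcal V$ misses the open convex set $\mathcal U=(-\infty,4^{-q})^{\mathcal E}$. Hence some $w\ne0$ satisfies $\langle w,u\rangle\le\langle w,v\rangle$ for all $u\in\mathcal U$ and $v\in\mathcal V$. The coordinates of $w$ must be nonnegative. Normalized to have sum $1$, they give the required law. ∎

### 3.2 Many blocks at once

The gain $d^{-1/q}$ in the next statement is the metric cotype phenomenon of [MN08]. We give a direct proof by smoothing and martingales, in the spirit of [MN08] and [EMN19].

**Proposition 3.2.** *Let $d\ge1$, and let $f:\Delta_{dN}\to X$ satisfy $\|f\sigma-f\tau\|\ge1$ whenever $K(\sigma,\tau)\ge1/d$. Then there are $\sigma,\tau\in\Delta_{dN}$ with*
$$K(\sigma,\tau)\le d^{-1-1/q}\,2^{-r}\qquad\text{and}\qquad\|f\sigma-f\tau\|\ge\frac1{60C}.$$

*Proof.* Suppose not, and put $\eta=1/(60C)$ and $m=\lceil d^{1/q}\rceil$.

**A random cube.** For $\alpha^1,\dots,\alpha^d\in\Delta_N$, let $[\alpha^1,\dots,\alpha^d]\in\Delta_{dN}$ be the measure equal to a translate of $\alpha^i/d$ on the $i$-th block of $N$ points. Then
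$$K\bigl([\alpha^1,\dots,\alpha^d],[\beta^1,\dots,\beta^d]\bigr)=\frac1d\max_iK(\alpha^i,\beta^i).$$
Take $d$ independent copies $(\sigma^i,\tau^i)$ of the edge of lemma 3.1. Let $\theta(s)=\min(1,\max(0,\lfloor s\rfloor/m))$. For $z\in\mathbf R^d$, define
$$g(z)=f\Bigl(\bigl[(1-\theta(z_i))\sigma^i+\theta(z_i)\tau^i\bigr]_{i=1}^d\Bigr).$$
This is a step function with finitely many values. If $\|z-z'\|_\infty\le1$, the two arguments of $f$ are at distance at most $2^{-r}/(dm)$, so $\|g(z)-g(z')\|\le\eta$.

Write $z^{i,s}$ for $z$ with its $i$-th coordinate replaced by $s$. Once all blocks other than the $i$-th are fixed, $f$ is a separating function of that block. Conditioning on the other edges and using lemma 3.1, we get, for all $z$ and $i$,
$$\mathbf E\|g(z^{i,m})-g(z^{i,0})\|^q\ge4^{-q}.\tag{3.3}$$

**Smoothing.** In this paragraph the edges are fixed. Let $U_1,\dots,U_d$ be independent with density $\varphi(u)=\cos^2(\pi u/2)\,\mathbf 1_{|u|<1}$, and put $\bar g(z)=\mathbf E\,g(z+U)$. Then $\bar g$ is of class $C^1$ and $\|\bar g-g\|\le\eta$ everywhere.

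The function $\psi(u)=-\varphi'(u)/\varphi(u)=\pi\tan(\pi u/2)$ satisfies $\mathbf E\psi(U_i)=0$ and $\mathbf E\psi(U_i)^2=\pi^2$. Fix $z$, let $Y=g(z+U)-g(z)$, and let $Y_i=\mathbf E[Y\mid U_1,\dots,U_i]$. Differentiating the convolution gives
$$\partial_i\bar g(z)=\mathbf E[Y\psi(U_i)]=\mathbf E[(Y_i-Y_{i-1})\psi(U_i)].$$
As $q\ge2$, the Cauchy–Schwarz inequality gives $\|\partial_i\bar g(z)\|\le\pi\|Y_i-Y_{i-1}\|_{\mathrm L^q}$. Conditional expectations form a chain, and $\|Y\|\le\eta$. By lemma 2.2,
$$\sum_{i=1}^d\|\partial_i\bar g(z)\|^q\le(2\pi C\eta)^q.$$

**Conclusion.** Take $Z$ uniform in $[0,m]^d$ and independent of the edges. By Jensen's inequality along each coordinate,
$$\sum_{i=1}^d\mathbf E\|\bar g(Z^{i,m})-\bar g(Z^{i,0})\|^q\le m^q\,\mathbf E\sum_{i=1}^d\|\partial_i\bar g(Z)\|^q\le d\,(4\pi C\eta)^q,$$
where we used $m^q\le2^qd$. Hence, for some $i$,
$$\bigl(\mathbf E\|g(Z^{i,m})-g(Z^{i,0})\|^q\bigr)^{1/q}\le(4\pi C+2)\eta<\tfrac14.$$
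This contradicts (3.3). ∎

### 3.3 Back to Lorenz curves

*Proof of theorem 1.4.* Take $d=\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$ and $N=\lfloor\sqrt{\log_2n}\rfloor\ge2$. Then $2dN\le\varepsilon^{-1}\sqrt{\log_2n}\le\log_2n$, so lemma 1.6 applies to $\Delta_{dN}$. Define
$$f\sigma=\rho^{-1}\,T(L_{\mu_{R\sigma}}).$$
If $K(\sigma,\tau)\ge1/d\ge2\varepsilon$, the two Lorenz curves are at distance at least $\varepsilon$. Thus $f$ satisfies the hypothesis of proposition 3.2. We obtain two curves at distance at most
$$d^{-1-1/q}2^{-r}\le8\,\varepsilon^{1+1/q}\,2^{\kappa-\log^*N}$$
whose images under $T$ are at least $\rho/(60C)$ apart.

Finally, $\log_2n<(N+1)^2\le2^{2^N}$, so $\log^*n\le\log^*N+3$. We can take $A=2^{\kappa+6}$. ∎

*Proof of the lower bound in theorem 1.2.* For $p>1$, apply theorem 1.4 to the map $\ell\mapsto Q_{T\ell}\in\mathrm L^p$, with $\rho=\varepsilon$.

For $p=1$, let $\chi_\mu$ be the indicator of $\{(u,s):0\le s<Q_\mu(u)\}$. Then
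$$\mathrm W_1(\mu,\nu)=\|\chi_\mu-\chi_\nu\|^2_{\mathrm L^2((0,1)\times\mathbf R_+)}.\tag{3.4}$$
Apply theorem 1.4 to $\ell\mapsto\chi_{T\ell}$, with $\rho=\sqrt\varepsilon$.

In both cases, two curves within $A\varepsilon^{1+1/q}2^{-\log^*n}$ of each other are sent at $\mathrm W_p$ distance at least a constant times $\varepsilon$. The ratio of these two distances bounds the Lipschitz constant from below. ∎

# Part II. Matching constructions and applications

## 4. A representation that reaches the bound

### 4.1 Locating the hull in a Lipschitz way

**Definition 4.1.** A *selector* on $\Delta_N$ is a map $v:\Delta_N\to\ell_2^N$ such that, for every $\sigma$, the vector $v(\sigma)$ has norm $1$ and vanishes outside the hull of $\sigma$.

If $\sigma\prec\tau$, then $\|v(\sigma)-v(\tau)\|_2=\sqrt2$. We build selectors by a recursion on the lengths of intervals, as in the private algorithms of [BNS13, BNSV15, KLMNS20].

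Write $\operatorname{cl}(a)=\min(1,\max(0,a))$.

**Lemma 4.2.** *Let $0<s<\frac14$. If $\Delta_m$ has a $\lambda$-Lipschitz selector, then $\Delta_{2^m}$ has a selector with Lipschitz constant at most*
$$\frac{2\lambda}{1-4s}+12\,s^{-3/2}.$$

*Proof.* Let $N=2^m$, and let $v'$ be the given selector. We repeatedly use that the mass of an interval is a $2$-Lipschitz function of $\sigma\in\Delta_N$.

**A distribution of lengths.** For $0\le h\le m$, let $B_\sigma(h)$ be the largest mass of a dyadic block of length $2^h$. This is nondecreasing in $h$, and $B_\sigma(m)=1$. Define $\sigma'\in\Delta_m$ by
$$F_{\sigma'}(h)=\operatorname{cl}\Bigl(\frac{B_\sigma(h)-2s}{1-4s}\Bigr),\qquad h\in[m].$$
Then $K(\sigma',\tau')\le\frac2{1-4s}K(\sigma,\tau)$.

**A vector for each length.** Let $h\in[m]$. If $y$ is an endpoint of a dyadic block $J$ of length $2^{h-1}$, put
$$w_h(\sigma)_y=\Bigl(\min\bigl\{\sigma(J),\,\sigma([1,y]),\,\sigma([y,N])\bigr\}-\frac s2\Bigr)_+.$$
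For all other $y$, put $w_h(\sigma)_y=0$. This vector vanishes outside the hull of $\sigma$. It has at most $4/s$ nonzero coordinates, and each coordinate is $2$-Lipschitz in $\sigma$. Therefore
$$\|w_h(\sigma)-w_h(\tau)\|_2\le2\sqrt{8/s}\,K(\sigma,\tau)\le6s^{-1/2}K(\sigma,\tau).$$
Let $\bar w_h(\sigma)$ be the nearest point to $\frac2sw_h(\sigma)$ in the Euclidean unit ball. It has the same support as $w_h(\sigma)$, and it is $12s^{-3/2}$-Lipschitz in $\sigma$.

**If $h$ is in the hull of $\sigma'$, then $\|\bar w_h(\sigma)\|_2=1$.** Since $F_{\sigma'}(h)>0$, we have $B_\sigma(h)>2s$, and so $B_\sigma(h-1)>s$. Let $J$ be a block of length $2^{h-1}$ and mass $B_\sigma(h-1)$. We choose an endpoint $y$ of $J$ as follows.

- If $h=1$, let $y$ be the only point of $J$.
- If $h\ge2$, then $F_{\sigma'}(h-1)<1$, so $\sigma(J)<1-2s$. More than $s$ of the mass lies on one side of $J$. Let $y$ be the endpoint on that side.

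In both cases, the three masses in the definition of $w_h(\sigma)_y$ exceed $s$. Thus $\frac2sw_h(\sigma)_y>1$, which proves the claim.

**The selector.** Let $H_\sigma$ be the $m\times N$ matrix whose $h$-th row is $v'(\sigma')_h\,\bar w_h(\sigma)$. Let $v(\sigma)_y$ be the Euclidean norm of its $y$-th column. By the claim, $\|v(\sigma)\|_2=\|v'(\sigma')\|_2=1$. Also $v(\sigma)$ vanishes outside the hull of $\sigma$. With $\|\cdot\|_{\mathrm F}$ the Frobenius norm,
$$\|v(\sigma)-v(\tau)\|_2\le\|H_\sigma-H_\tau\|_{\mathrm F}\le\|v'(\sigma')-v'(\tau')\|_2+\max_h\|\bar w_h(\sigma)-\bar w_h(\tau)\|_2.$$
This gives the announced constant. ∎

**Proposition 4.3.** *For every $N$, the space $\Delta_N$ has a selector with Lipschitz constant at most $10^4\cdot2^{\log^*N}$.*

*Proof.* On $\Delta_{t_0}=\Delta_1$ there is a selector with constant $\lambda_0=0$. To pass from $t_{j-1}$ to $t_j$, use lemma 4.2 with $s=\frac14(j+1)^{-2}$. The resulting constants satisfy
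$$2^{-j}\lambda_j\le\frac{2^{-(j-1)}\lambda_{j-1}}{1-(j+1)^{-2}}+96\,(j+1)^3\,2^{-j}.$$
We have $\prod_{j\ge1}(1-(j+1)^{-2})=\frac12$ and $\sum_{j\ge1}(j+1)^32^{-j}=51$. Hence $2^{-j}\lambda_j\le2\cdot96\cdot51<10^4$. For general $N$, restrict the selector obtained at $j=\log^*N$. ∎

### 4.2 From selectors to distributions

*Proof of the upper bound in theorem 1.2.* By (1.5), it suffices to define the map on $\Delta_n$.

**Slicing.** Let $d=\lceil2/\varepsilon\rceil\le3/\varepsilon$. For $i\in[d]$, let $\sigma^{(i)}\in\Delta_n$ have distribution function $\operatorname{cl}(dF_\sigma-i+1)$. The map $\sigma\mapsto\sigma^{(i)}$ is $d$-Lipschitz. With the selector $v$ of proposition 4.3, set
$$V(\sigma)=\varepsilon\,\bigl(v(\sigma^{(1)}),\dots,v(\sigma^{(d)})\bigr)\in\ell_q^d(\ell_2^n).$$
The Lipschitz constant of $V$ is at most
$$\varepsilon\,d^{1+1/q}\cdot10^4\cdot2^{\log^*n}\le6\cdot10^4\,\varepsilon^{-1/q}\,2^{\log^*n}.$$

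Suppose $K(\sigma,\tau)\ge\varepsilon$, say $F_\sigma(y)-F_\tau(y)\ge2/d$. Some $i\in[d]$ then satisfies $F_\tau(y)\le\frac{i-1}d$ and $F_\sigma(y)\ge\frac id$. For this $i$ we have $\sigma^{(i)}\prec\tau^{(i)}$, so $\|V(\sigma)-V(\tau)\|\ge\varepsilon$.

**Passing to $\ell_p$.** Khintchine's inequality states that, for independent uniform signs, $(\mathbf E|\sum_i\pm a_i|^p)^{1/p}$ is comparable to $\|a\|_2$, with constants depending only on $p$. Apply it to the whole Euclidean space if $p\le2$, and to each of the $d$ blocks if $p>2$. This gives a noncontracting linear map from $\ell_q^d(\ell_2^n)$ into some $\ell_p^m$, with norm bounded in terms of $p$.

**Passing to $\mathrm W_p$.** The image of $\Delta_n$ lies in some cube $(-B,B)^m$. Send a point $z$ of this cube to
$$\frac1m\sum_{j=1}^m\delta_{m^{1/p}(z_j+2jB)}.$$
The atoms are positive and increase with $j$. So this map is an isometry from the cube, with the $\ell_p$ metric, into $(\mathbf M^p,\mathrm W_p)$. The composition of the three maps has the required properties. ∎

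## 5. The opposite direction

When distributions are represented by Lorenz curves, the loss is much larger, and the Lorenz map is already of optimal order at unit distance.

**Proposition 5.1.** *Let $n\ge4$.*

1. *For every continuous map $S:(\mathbf M_{1,n},\mathrm W_1)\to\mathfrak L$, there are $\mu,\nu$ with $\mathrm W_1(\mu,\nu)\ge1$ and $\|S\mu-S\nu\|_\infty\le1/\lfloor\log_4n\rfloor$.*
2. *If $\mu,\nu\in\mathbf M_{1,n}$ and $\mathrm W_1(\mu,\nu)\ge1$, then $\|L_\mu-L_\nu\|_\infty\ge1/(4+36\ln n)$.*

*Proof.* **Arbitrary maps.** Let $d=\lfloor\log_4n\rfloor$. A function $\ell\in\mathfrak L$ is strictly increasing where it is positive. For $1\le j<d$, it therefore takes the value $j/d$ at a unique point $\zeta_j(\ell)$, which depends continuously on $\ell$. By monotonicity, two curves with the same $\zeta_1,\dots,\zeta_{d-1}$ are at distance at most $1/d$.

The set $\Sigma=\{a\in\mathbf R^{d+1}:\sum_ja_j=0,\ \|a\|_1=2\}$ is a symmetric sphere of dimension $d-1$. For $a\in\Sigma$, the positive and negative parts $a_+$ and $a_-$ belong to $\Delta_{d+1}$. By the Borsuk–Ulam theorem, the continuous map
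$$a\longmapsto\bigl(\zeta_j(S\mu_{Ra_+})\bigr)_{1\le j<d}\in\mathbf R^{d-1}$$
takes the same value at some $a$ and at $-a$. Thus $\mu=\mu_{Ra_+}$ and $\nu=\mu_{Ra_-}$ satisfy $\|S\mu-S\nu\|_\infty\le1/d$. By lemma 1.6, $\mathrm W_1(\mu,\nu)\ge1$.

**The Lorenz map.** We use geometric blocks as in [Bir87]. The intervals $[(9/8)^j,(9/8)^{j+1})$, $j\ge0$, cut $[n]$ into at most $1+9\ln n$ blocks. Let $\bar x$ be obtained by averaging $x$ on each block.

For $x=u_i$, only the block containing $i$ is affected. It has fewer than $i/8$ points beyond $i$, and each receives mass at most $1/i$. Hence $\|u_i-\bar u_i\|_1\le\frac14$. Every vector of shares is a convex combination of the $u_i$, so it satisfies the same bound. Therefore
$$\|x-y\|_1\le\tfrac12+\|\bar x-\bar y\|_1\le\tfrac12+2(1+9\ln n)\,K(x,y).$$
We conclude with (1.5). ∎

## 6. Three applications

### 6.1 No uniform homeomorphism, even locally

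A *uniform embedding* is an injective, uniformly continuous map whose inverse is uniformly continuous on the image.

**Application 6.1.**

1. *No nonempty open subset of $\mathfrak L$ embeds uniformly into $(\mathbf M^p,\mathrm W_p)$ with $1\le p<\infty$, or into a uniformly convex Banach space.*
2. *No nonempty open subset of $(\mathbf M_1,\mathrm W_1)$ embeds uniformly into $\mathfrak L$.*

*In particular, $(\mathbf M,\mathrm W_1)$ and $\mathfrak L\times\mathbf R_+^*$ are not uniformly homeomorphic.*

*Proof.* For $0<a<1$, the maps $\ell\mapsto(1-a)\ell_0+a\ell$ and $Q\mapsto(1-a)Q_0+aQ$ multiply distances by $a$. As $\mathfrak L$ and $\mathbf M_1$ are bounded, each nonempty open subset contains a scaled copy of the whole space. It is thus enough to treat the whole spaces.

By (3.4) and the facts of subsection 1.2, an embedding as in (1) gives a uniform embedding $T$ of $\mathfrak L$ into a $(q,C)$-convex space. Uniform continuity of $T^{-1}$ provides a $\rho>0$, independent of $n$, for which theorem 1.4 applies with $\varepsilon=\frac12$. Letting $n\to\infty$ contradicts the uniform continuity of $T$.

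For (2), let $n\to\infty$ in proposition 5.1(1). The last assertion follows from (1), applied to $\mathfrak L\times\{1\}$. ∎

### 6.2 Embeddings with a Hölder inverse

**Application 6.2.** *Let $1\le p<\infty$, $q=\max(2,p)$, $\beta>1+1/q$ and $n\ge16$. Consider the constants $\lambda$ for which some map $T:\mathfrak L_n\to\mathbf M^p$ satisfies, for all $\ell,\ell'$,*
$$\|\ell-\ell'\|_\infty^\beta\le\mathrm W_p(T\ell,T\ell')\le\lambda\,\|\ell-\ell'\|_\infty.$$
*Their infimum is $2^{\log^*n}$, up to factors depending only on $p$ and $\beta$.*

*Proof.* After multiplying all amounts by $2^{\beta-1}$, such a map is admissible in definition 1.1 with $\varepsilon=\frac12$. The lower bound then follows from theorem 1.2.

For the upper bound, let $V_j$ be the map into a finite-dimensional $\ell_p$ space built in subsection 4.2 for $\varepsilon=2^{-j}$. Choose $J$ with $2^{-J(\beta-1)}\le1/n$. Form the $\ell_p$-sum of the maps $2^{\beta-j(\beta-1)}V_j$, for $1\le j\le J$, and of $\sigma\mapsto(F_\sigma(i)/n)_{i\in[n]}$. Since $\sum_j2^{-j(\beta-1-1/q)}$ converges, its Lipschitz constant is $O(2^{\log^*n})$.

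Let $K=K(\sigma,\tau)$. If $2^{-j}\le K\le2^{1-j}$ with $j\le J$, the $j$-th components differ by at least $2^{\beta-j\beta}\ge K^\beta$. If $K<2^{-J}$, the last components differ by at least $K/n\ge K^\beta$. We pass to $\mathrm W_p$ as in subsection 4.2. ∎

### 6.3 Where Kalton's obstruction begins

The interlaced graph $\mathbb K_k(N)$ has as vertices the strictly increasing $k$-tuples in $[N]$. Distinct tuples $a,b$ are adjacent if $a_1\le b_1\le a_2\le\dots\le a_k\le b_k$, or if this holds with $a$ and $b$ exchanged. We write $a<b$ when $a_k<b_1$. Such tuples are at graph distance $k$.

**Application 6.3.** *Let $k=2^r$.*

1. *If $X$ is $(q,C)$-convex and $N\ge k\,t_{r+\kappa}$, then for every $1$-Lipschitz map $f:\mathbb K_k(N)\to X$ there are $a<b$ with $\|fa-fb\|\le8$.*
2. *For every $N\ge k$, there is a $1$-Lipschitz map $f:\mathbb K_k(N)\to\ell_2$ with $\|fa-fb\|\ge10^{-4}\,k\,2^{-\log^*N}$ whenever $a<b$.*

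*Consequently, the least $N$ for which the conclusion of (1) holds in $\ell_2$ satisfies $\log^*N=\log_2k+O(1)$.*

*Proof.* (1) Write $\sigma\in\Gamma_k(t_{r+\kappa})$ as $\frac1k\sum_i\delta_{y_i}$ with $y_1\le\dots\le y_k$, and send it to the tuple $a_i=k(y_i-1)+i$. This turns $\prec$ into $<$. An edge is sent to tuples with $a_i<b_{i+1}$ and $b_i<a_{i+1}$ for $i<k$. Each of these tuples is equal or adjacent to $(\min(a_i,b_i))_i$, so their distance is at most $2$.

Let $\rho=\min_{a<b}\|fa-fb\|$. If $\rho>0$, the induced map divided by $\rho$ is separating. Proposition 2.1 gives $2/\rho\ge\frac14$.

(2) The uniform measures on adjacent tuples are at Kolmogorov distance at most $1/k$. Apply to them the selector of proposition 4.3, multiplied by $10^{-4}k\,2^{-\log^*N}$.

For the last assertion, (1) and $k\,t_{r+\kappa}\le t_{r+\kappa+1}$ give $\log^*N\le r+\kappa+1$. By (2), $\log^*N\ge r-17$. ∎

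# Appendix

## A. Relation with earlier work

**Metrics on Lorenz curves.** The homeomorphism of [Mel24] comes without a modulus of continuity. Other metrics on Lorenz curves are directly tied to transport: [BCM21] uses the $\mathrm L^1$ distance between curves, and [Coh25] builds metrics isometric to Wasserstein-type ones. Our results concern the uniform norm. This is the norm used in [Mel24], and the one for which the Hoover index is the distance to the diagonal.

**Interlaced graphs.** Kalton [Kal07] proved that a Lipschitz map from $\mathbb K_k(\mathbf N)$ into a reflexive space has oscillation bounded independently of $k$ on the tuples of some infinite subset. See [BLPP19] and [BSZ23] for later developments. Once lemma 1.6 is available, application 6.1(1) can also be deduced from his theorem. His argument uses infinite Ramsey theory and weak limits, and it does not estimate the size of a finite ground set. Application 6.3 gives such an estimate for the part of the statement that obstructs embeddings, namely the existence of one pair $a<b$ with close images. It does not assert concentration on all tuples of a subset.

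**Differential privacy.** The interior point problem asks a private algorithm to return a point in the hull of a data set drawn from $[N]$. In [BNSV15], the required sample size is placed between $\Omega(\log^*N)$ and $2^{(1+o(1))\log^*N}$. In [CLNSS23], it is shown to be $\log^*N$ up to lower-order factors. The same article obtains $2^{\log^*N}$, again up to lower-order factors, for quasi-concave optimization, through an interior point problem with a stronger privacy requirement. The recursion on digits, its doubling, and the resulting base $2$ belong to that line of work.

Those lower bounds read the digits of the point returned by the algorithm. An arbitrary map into a Banach space returns no such point. If one tracks only pairwise separation, the triangle inequality loses a factor $2$ at each folding, which cancels the gain. Lemmas 2.4 and 2.5 replace this loss by a summable one. To our knowledge, this argument, theorem 1.4, the two-parameter order in theorem 1.2 and the tower height in application 6.3 are new.
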